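# Limits of time-varying containment of epidemics over sparse activity-driven networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ogura, Preciado, and Masuda contain an SIS epidemic on an activity-driven network by dividing a budget, once and for all, between two distancing measures. In this paper, we determine how much can be gained by dividing the same budget anew at every time step. We let the number $n$ of nodes grow while the infection rate, the recovery rate $\delta<1$, and the number of links per activation stay fixed. The mean activity and the distancing parameters are bounded away from zero. For arbitrary separable costs, we prove that the exact optimal decay rates with and without rescheduling satisfy
$$\alpha_{\rm sch}\ge\sqrt{(1-\delta)(2\alpha_{\rm st}-1+\delta)}-o(1).$$
If the best static reproduction number exceeds $(2-\delta)/(2-2\delta)$ by a fixed margin, an epidemic started from full infection survives for an exponentially long time. This remains true when the planner receives $cn$ bits of arbitrary information about the epidemic at each step, for a small constant $c>0$. Neither bound can be improved over this class of models: with suitable linear costs, both are approached by alternating the two measures. With posynomial costs, rescheduling gains nothing asymptotically. The main tool is a sharp inequality for products of nonnegative $2\times2$ matrices.

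## 1. Introduction

The resources available against an epidemic are limited, and their effect can depend on when they are used as well as on who receives them. Alternating and intermittent quarantines, for example, have been reported to suppress infection well beyond the reduction in contacts that they cause [11, 12], and convex programs have been developed for allocating resources step by step [16]. It is therefore natural to ask how far a static design can be from the best time-varying one.

Ogura, Preciado, and Masuda [13] proposed a static design for the activity-driven network of Perra et al. [15]. In their adaptive SIS (A-SIS) model, an infected node initiates fewer contacts and declines some of those offered to it. They estimate the decay rate through a $2\times2$ matrix and optimize the two measures by geometric programming. Hota and Gupta [8] observed that the estimate uses the acceptance rate of the wrong endpoint of an edge, and they gave a corrected $n\times n$ upper bound. Both papers concern upper bounds for a fixed allocation. Neither limits what other strategies could achieve.

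In this paper, we prove such a limit for the exact Markov process. The budget is the same at every step and cannot be saved. The network is large, the number of links per activation is fixed, and the mean activity and the distancing parameters are bounded away from zero. Write $s=1-\delta>0$, and let $s+r$ be the best growth factor of the linearized dynamics under a static allocation, so that $R=r/\delta$ is the best static reproduction number. We obtain the following results.

1. For arbitrary separable costs, no schedule has a decay rate below $\min\{1,\sqrt{s^2+2sr}\}-o(1)$. A stronger bound holds in terms of the ratio of the smallest to the largest activity rate (Theorem 4.1).
2. If $R$ exceeds $(2-\delta)/(2-2\delta)$ by a fixed margin, an epidemic started from full infection lasts exponentially long, even under feedback with a small linear number of bits per step (Corollary 4.2). With $n$ bits per step this can fail (Proposition 5.3).
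3. Both bounds are approached by networks with two activity classes, linear costs, and sufficiently many links per activation, using a schedule of period two (Corollary 5.2).
4. For the posynomial costs of [13], static allocations are asymptotically optimal among all schedules (Theorem 4.6).

For $\delta=0.2$, for instance, rescheduling can compensate for a reproduction number of up to $1.125$ and no more.

Our analysis is related to the theory of positive switched systems. Blanchini, Colaneri, and Valcher [2] proved that, in continuous time and dimension two, switching can stabilize a positive system only if some convex combination of its matrices is stable. In discrete time this condition is no longer necessary; see [4] for stabilizability, [6] for the computation of the least growth rate of a given family, and [10] for Euler discretizations. Theorem 4.3 determines the largest possible advantage of switching over convex combination for matrices $sI+K$ with $K\ge0$ in dimension two. To our knowledge, this inequality is new. Lower bounds for dynamic curing on static graphs were proved in [3] under full observation and in [7] under noisy observation. They rest on cuts in the graph and concern a different control.

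Section 2 describes the model and the admissible strategies. Section 3 reduces the decay rate to products of $2\times2$ matrices. Section 4 proves the lower bound, and Section 5 gives the examples that approach it.

## 2. Problem setting

In this section, we recall the model of [13] and allow its parameters to change over time. Inequalities between vectors or matrices are entrywise. We write $\mathbf 1$ for an all-one vector, $e_j$ for a standard basis vector, and $\rho$ for the spectral radius.

### 2.1. Activity-driven A-SIS model

Fix an infection rate $\beta\in(0,1]$, a recovery rate $\delta\in(0,1)$, and a positive integer $m$. There are $n>m$ nodes, and node $i$ has an activity rate $a_i\in(0,1]$. Let
$$s=1-\delta,\qquad \bar m=m/(n-1).$$
An *allocation* $u=(\chi_i,\pi_i)_{i=1}^n$ gives each node an adaptation factor $\chi_i\in(0,1]$ and an acceptance rate $\pi_i\in(0,1]$. The vector $x(t)\in\{0,1\}^n$ indicates the infected nodes at time $t$, and $|x(t)|$ is their number.

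**Definition 2.1** ([13]). Given $x(t)$ and the allocation in force at time $t$, the next state is generated as follows, with all random choices independent.

1. Node $i$ activates with probability $a_i$ if it is susceptible, and with probability $\chi_ia_i$ if it is infected.
2. Every active node selects a uniformly random set of $m$ other nodes. A selected node $j$ accepts with probability $1$ if it is susceptible, and with probability $\pi_j$ if it is infected. Two nodes are adjacent during this step if at least one of them has accepted the other.
3. Every edge between an infected and a susceptible node transmits with probability $\beta$. Every node that is infected at time $t$ recovers with probability $\delta$.

### 2.2. Budgets, schedules, and feedback

As in [13], an allocation is *feasible* if
$$\underline\chi_i\le\chi_i\le\bar\chi_i,\qquad \underline\pi_i\le\pi_i\le\bar\pi_i,\qquad C(u):=\sum_{i=1}^n\bigl(f_i(\chi_i)+g_i(\pi_i)\bigr)\le\bar C. \tag{1}$$
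Unless stated otherwise, the costs $f_i$ and $g_i$ are arbitrary real functions. An *instance* consists of $n$, the activity rates, and the data in (1). We assume that its set $\mathcal U$ of feasible allocations is nonempty.

**Definition 2.2.** A *schedule* is a deterministic sequence $u_0,u_1,\ldots$ in $\mathcal U$. It is *static* if it is constant.

In a *$B$-bit policy*, an observer sends the planner one of at most $2^B$ messages at each time $t$. The message may depend arbitrarily on $x(t)$ and on everything that happened earlier. The planner chooses $u_t\in\mathcal U$ as a function of $t$, all messages received so far, and an independent random seed.

For example, a policy that uses the exact number of infected nodes and $k$ individual or pooled binary tests per step needs $k+\lceil\log_2(n+1)\rceil$ bits.

**Assumption 2.3.** There is a fixed $\nu\in(0,1]$ such that $n^{-1}\sum_ia_i\ge\nu$ and $\underline\chi_i,\underline\pi_i\ge\nu$ for all $i$.

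This assumption holds throughout the paper. The notation $o(1)$ and the phrase "for large $n$" are uniform over all instances with the given $\beta,\delta,m,\nu$. Constants may depend on these four numbers.

## 3. Decay rate

In this section, we express the best achievable decay rate in terms of $2\times2$ matrices. We also show that limited feedback cannot stop an epidemic when all products of these matrices grow at a rate bounded away from one.

### 3.1. Definition

**Definition 3.1.** The *decay rate* of a schedule is
$$\alpha=\max_{x(0)}\ \limsup_{t\to\infty}\ \bigl(E|x(t)|\bigr)^{1/t}.$$
Its infimum over all schedules is $\alpha_{\rm sch}$, and its infimum over static schedules is $\alpha_{\rm st}$. Under a given policy, the epidemic is *$c$-persistent* if, from $x(0)=\mathbf 1$,
$$\Pr\bigl(x(t)\ne0\text{ for all }t\le e^{cn}\bigr)\ge1-e^{-cn}.$$

For a static schedule, $\alpha$ is the spectral radius of the transition matrix restricted to the nonzero states, which is the quantity estimated in [13]. We always have $s\le\alpha\le1$, because an infected node stays infected for $t$ steps with probability $s^t$.

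### 3.2. Reduction to two dimensions

Let $U=[\mathbf 1\ \ a]$ be the $n\times2$ matrix with rows $(1,a_i)$. Let $W(u)$ be the $2\times n$ matrix with columns $\beta\bar m(\chi_ja_j,\pi_j)^\top$. Define
$$K(u)=W(u)U=\beta\bar m\sum_{i=1}^n\begin{bmatrix}\chi_ia_i&\chi_ia_i^2\\ \pi_i&\pi_ia_i\end{bmatrix}, \tag{2}$$
and put $F(u)=sI+UW(u)$ and $M(u)=sI+K(u)$. Then
$$F(u)U=UM(u). \tag{3}$$
The matrix $U$ does not depend on the allocation, because susceptible nodes do not change their behavior. For this reason the reduction to two dimensions remains valid when the allocation varies.

We have $m\le\bar mn\le2m$ and $n^{-1}\sum_i a_i^2\ge\nu^2$. Hence every $u\in\mathcal U$ satisfies
$$\beta\bar mn\nu^3\le K(u)_{ij}\le2m, \tag{4}$$
and the column sums of $F(u)$ and $M(u)$ lie between $s$ and $\Lambda:=1+4m$. Define
$$r=\inf_{u\in\mathcal U}\rho(K(u)),\qquad \lambda=\inf_{T\ge1}\ \inf_{u_0,\ldots,u_{T-1}\in\mathcal U}\rho\bigl(M(u_{T-1})\cdots M(u_0)\bigr)^{1/T}. \tag{5}$$
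Then $s\le\lambda\le s+r\le\Lambda$. For a given schedule, we abbreviate $F_t=F(u_t)$ and $M_t=M(u_t)$.

We begin with the upper bound, which is a slightly relaxed form of the one in [8].

**Proposition 3.2.** *Every schedule satisfies $E|x(t)|\le n\,\mathbf 1^\top M_{t-1}\cdots M_0\mathbf 1$.*

*Proof.* A susceptible node $i$ and an infected node $j$ are adjacent with probability at most $\bar m(\chi_ja_j+a_i\pi_j)$. A union bound gives
$$E[x(t+1)\mid x(t)]\le F_t\,x(t). \tag{6}$$
Iterate this inequality, and use $x(0)\le Ue_1$, equation (3), and $\mathbf 1^\top U\le n\mathbf 1^\top$. ∎

For the opposite direction, we bound the Laplace transform of the number of infected nodes. The underlying idea is the classical approximation of a small epidemic by a branching process (see, e.g., [1]).

**Proposition 3.3.** *Let $c_0=(\beta m\nu^3/\Lambda)^2\le1$. For every integer $L\ge3$, there exist $\theta,\eta>0$ such that, for every instance, schedule, and initial state $x$,*
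$$E\,e^{-\theta|x(L)|}\le\exp\bigl(-\tfrac12c_0\lambda^L\theta|x|\bigr)+Le^{-\eta n}. \tag{7}$$

*Proof.* Let $b=\beta m\nu^3$. We have $F_0e_j\ge\beta\bar m\nu\,Ue_2$, $M_1e_2\ge b\mathbf 1$, and $\mathbf 1^\top U\ge n\nu\mathbf 1^\top$. The sum of the entries of a nonnegative matrix is at least its spectral radius. Therefore (3) gives, for every $j$,
$$\mathbf 1^\top F_{L-1}\cdots F_0e_j\ge b^2\,\mathbf 1^\top M_{L-1}\cdots M_2\mathbf 1\ge b^2\lambda^{L-2}\ge c_0\lambda^L. \tag{8}$$

We use the following one-step estimate, proved in Appendix A. If $0<\epsilon\le1$ and $0<w_-\le w_+\le\epsilon/m$, then there is $\eta>0$, depending only on $\epsilon,w_\pm,m,\delta$, such that all $w\in[w_-,w_+]^n$ satisfy
$$E\bigl[e^{-w^\top x(t+1)}\bigm|x(t)\bigr]\le e^{-(1-\epsilon)w^\top F_tx(t)}+e^{-\eta n}. \tag{9}$$

Take $\epsilon=1/(2L)$ and $\theta=\epsilon/(m\Lambda^L)$. Define $w(L)=\theta\mathbf 1$ and $w(t)=(1-\epsilon)F_t^\top w(t+1)$ for $0\le t<L$. Since $(1-\epsilon)^L\ge1/2$, all entries of these vectors lie in $[\theta s^L/2,\ \epsilon/m]$. Applying (9) at each of the $L$ steps yields
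$$E\,e^{-\theta|x(L)|}\le e^{-w(0)^\top x}+Le^{-\eta n}.$$
By (8), every entry of $w(0)$ is at least $\frac12c_0\lambda^L\theta$. ∎

**Theorem 3.4.**

*(a) We have $\alpha_{\rm sch}\le\min\{1,\lambda\}$ and $\alpha_{\rm st}\le\min\{1,s+r\}$. In each inequality, the two sides differ by $o(1)$.*

*(b) For every $\varepsilon>0$, there is $c>0$ such that the following holds for large $n$. If $\lambda\ge1+\varepsilon$, then the epidemic is $c$-persistent under every policy with at most $cn$ bits.*

*Proof.* (a) The upper bounds follow by applying Proposition 3.2 to periodic and static schedules.

For the lower bounds, fix $L\ge3$ and set $V(x)=1-e^{-\theta|x|}$ and $q=\min\{1,c_0\lambda^L/2\}$. Since $1-e^{-qy}\ge q(1-e^{-y})$ for $y\ge0$, inequality (7) gives
$$EV(x(L))\ge qV(x)-Le^{-\eta n}.$$
For $x\ne0$, we have $qV(x)\ge\frac12c_0s^L(1-e^{-\theta})$. Hence, once $n$ exceeds a threshold depending on $L$, the inequality $EV(x(L))\ge\frac q2V(x)$ holds for all states and schedules. We iterate it over blocks of $L$ steps and use $V(x)\le|x|$. Every schedule then satisfies
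$$\alpha\ge(q/2)^{1/L}\ge(c_0/4)^{1/L}\min\{1,\lambda\}.$$
As $L$ is arbitrary, this proves the claim for $\alpha_{\rm sch}$. For $\alpha_{\rm st}$, apply the same uniform estimate to the instances with $\mathcal U=\{u\}$.

(b) Choose $L\ge3$ with $c_0(1+\varepsilon)^L\ge4$, and let $\zeta=\min\{1,\eta/(2\theta)\}$. For a schedule started from $|x|\ge\zeta n$, Markov's inequality and (7) give
$$\Pr\bigl(|x(L)|<\zeta n\bigr)\le e^{\theta\zeta n}\bigl(e^{-2\theta\zeta n}+Le^{-\eta n}\bigr)\le(L+1)e^{-\theta\zeta n}. \tag{10}$$

Now consider a $B$-bit policy. Realize all activations and acceptances by comparing independent uniform variables with the relevant probabilities. The randomness driving a step then does not depend on the allocation.

Take a block of $L$ steps that starts with at least $\zeta n$ infected nodes, and condition on the seed and on the history before the block. The allocations used during the block form one of at most $2^{BL}$ fixed sequences. If the block ends with fewer than $\zeta n$ infected nodes, then one of these sequences, run with the same randomness, does so too. By (10), this has conditional probability at most $2^{BL}(L+1)e^{-\theta\zeta n}$.

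Set $c=\theta\zeta/(L+3)$. For $B\le cn$ and large $n$, the sum of these probabilities over at most $e^{cn}$ blocks is at most $e^{-cn}$. Since the zero state is absorbing, the claim follows. ∎

## 4. Cost-optimal schedules

In this section, we compare the optimal growth factors $\lambda$ and $s+r$. We first treat arbitrary costs and then posynomial costs.

### 4.1. A lower bound

Define
$$\omega=\sqrt{\frac{\min_ia_i}{\max_ia_i}},\qquad D=\frac2{1+\omega},\qquad\Theta_D(y)=s\Bigl(1+\frac{Dy}s\Bigr)^{1/D}\quad(y\ge0).$$
We have $1\le D<2$. The function $\Theta_D(y)$ is increasing and $1$-Lipschitz in $y$, and it is nonincreasing in $D$. Its extreme cases are $\Theta_1(y)=s+y$ and $\Theta_2(y)=\sqrt{s^2+2sy}$. The following is our main result.

**Theorem 4.1.** *Under Assumption 2.3, for arbitrary cost functions,*
$$\lambda\ge\Theta_D(r)-\frac{20m}{\nu^3n}. \tag{11}$$
*Consequently, $\alpha_{\rm sch}\ge\min\{1,\Theta_D(r)\}-o(1)$, and in particular*
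$$\alpha_{\rm sch}\ge\sqrt{s(2\alpha_{\rm st}-s)}-o(1). \tag{12}$$

We call $R=r/\delta$ the best static reproduction number, since $s+r<1$ exactly when $R<1$. The theorem limits how far this threshold can be moved.

**Corollary 4.2.** *Let*
$$R_D=\frac{s^{1-D}-s}{D\delta}\ \le\ R_2=\frac{2-\delta}{2-2\delta}.$$
*Under Assumption 2.3, for every $\varepsilon>0$ there is $c>0$ such that the following holds for large $n$. If $R\ge R_D+\varepsilon$, then the epidemic is $c$-persistent under every policy with at most $cn$ bits.*

*Proof.* The number $R_D$ solves $\Theta_D(\delta R_D)=1$, so it is nondecreasing in $D$. The function $\Theta_D(\delta R_D+\delta\varepsilon)-1$ is positive and continuous in $D\in[1,2]$, so it has a positive minimum. Now apply (11) and Theorem 3.4(b). ∎

### 4.2. A matrix inequality

We derive Theorem 4.1 from the following inequality. Its case $\omega=0$ covers all nonnegative $2\times2$ matrices.

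**Theorem 4.3.** *Let $s>0$, $\omega\in[0,1]$, $D=2/(1+\omega)$, and $G=\begin{bmatrix}1&\omega\\ \omega&1\end{bmatrix}$. For $0\le t<T$, let $K_t=N_tG$, where $N_t$ is a nonnegative $2\times2$ matrix. If every convex combination of the $K_t$ has spectral radius at least $\bar r\ge0$, then*
$$\rho\bigl((sI+K_{T-1})\cdots(sI+K_0)\bigr)^{1/T}\ge s\Bigl(1+\frac{D\bar r}s\Bigr)^{1/D}.$$

For $\omega=0$, equality holds for the pair $\operatorname{diag}(2\bar r,0)$, $\operatorname{diag}(0,2\bar r)$. The restriction on the dimension is essential. In dimension $N$, the matrices $N\bar re_je_j^\top$ satisfy the hypothesis on convex combinations, but cycling through them gives the growth factor $s(1+N\bar r/s)^{1/N}$, which tends to $s$. One can thus read $D$ as an effective dimension.

The proof integrates two vector fields along the polygon through a trajectory. The next lemma applies to both.

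**Lemma 4.4.** *Let $z(0),\ldots,z(T)\in(0,\infty)^2$ satisfy $v(t):=z(t+1)-z(t)\ge0$ and $z(T)=e^{\gamma T}z(0)$. Let $\ell\colon(0,\infty)^2\to[0,\infty)^2$ be a Borel function with $\ell(cz)=\ell(z)/c$ for $c>0$ and $0<\ell(z)^\top z\le1$. Then*
$$\sum_{t=0}^{T-1}\int_0^1\ell\bigl(z(t)+\tau v(t)\bigr)^\top v(t)\,d\tau\le\gamma T.$$

*Proof.* Dividing $\ell(z)$ by $\ell(z)^\top z$ cannot decrease the left-hand side, so we may assume $\ell(z)^\top z=1$. Then
$$\ell(z)=\Bigl(\frac{\vartheta(y)}{z_1},\ \frac{1-\vartheta(y)}{z_2}\Bigr)^\top,\qquad y=\log\frac{z_1}{z_2}, \tag{13}$$
for a Borel function $\vartheta\colon\mathbb R\to[0,1]$. Along a segment, the integrand equals
$$\frac{d}{d\tau}\log z_2+\vartheta(y)\frac{dy}{d\tau}.$$
The first terms contribute $\gamma T$ in total. On each segment, $y$ is smooth and either constant or strictly monotone. The second term therefore integrates to $\int\vartheta(y)\,dy$ between the values of $y$ at the endpoints. These integrals sum to zero, because $y$ has the same value at $z(0)$ and $z(T)$. ∎

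*Proof of Theorem 4.3.* By scaling, assume $s=1$. Adding a small positive constant to all entries of the $N_t$ preserves the hypothesis. By continuity, we may therefore assume that the $N_t$ are positive.

Write the spectral radius of the product as $e^{\gamma T}$, and let $z(0)$ be its positive Perron vector. Define $v(t)=K_tz(t)$ and $z(t+1)=z(t)+v(t)$. Then $z(T)=e^{\gamma T}z(0)$ and $\gamma>0$. We measure the size of step $t$ by
$$\sigma_t=\max_{i=1,2}\frac{(Gv(t))_i}{(Gz(t))_i}>0,\qquad h_t=\log(1+\sigma_t).$$
We prove two lower bounds on $\gamma$. The first is effective for small steps and the second for large steps.

*First bound.* Let $\mathcal K$ be the convex hull of the $K_t$, and fix $z\in(0,\infty)^2$. The convex set $\{Kz-\bar rz:K\in\mathcal K\}$ misses the open negative quadrant, since $Kz<\bar rz$ in both entries would imply $\rho(K)<\bar r$. By separation, there is $\ell(z)\ge0$ such that
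$$\ell(z)^\top z=1,\qquad\ell(z)^\top Kz\ge\bar r\quad\text{for all }K\in\mathcal K. \tag{14}$$
In the coordinates (13), these conditions define a closed set of pairs $(y,\vartheta)\in\mathbb R\times[0,1]$. For each $y$, we choose the smallest admissible $\vartheta$. This choice is lower semicontinuous, so Lemma 4.4 applies to the resulting $\ell$.

Multiplying $Gv(t)\le\sigma_tGz(t)$ by $N_t$ gives $K_tv(t)\le\sigma_tv(t)$. Hence
$$K_t\bigl(z(t)+\tau v(t)\bigr)\le(1+\tau\sigma_t)v(t).$$
By (14), the integrand in Lemma 4.4 is at least $\bar r/(1+\tau\sigma_t)$. Its integral is therefore at least $\bar r\log(1+\sigma_t)/\sigma_t$, and we obtain
$$\gamma\ge\frac{\bar r}T\sum_{t=0}^{T-1}\psi(h_t),\qquad\psi(h):=\frac h{e^h-1}. \tag{15}$$

*Second bound.* Write $p=Gz$, and now take $\ell(z)=D^{-1}(1/p_1,1/p_2)^\top$. We have
$$p_1p_2=\omega(z_1^2+z_2^2)+(1+\omega^2)z_1z_2\ge(1+\omega)^2z_1z_2,$$
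and therefore
$$\frac{z_1}{p_1}+\frac{z_2}{p_2}=1+\frac{(1-\omega^2)z_1z_2}{p_1p_2}\le1+\frac{1-\omega}{1+\omega}=D.$$
Thus Lemma 4.4 applies again. Since $\omega p_2\le p_1$ and $\omega p_1\le p_2$, every $v\ge0$ satisfies
$$\frac{v_1}{p_1}+\frac{v_2}{p_2}\ge\frac{(Gv)_i}{p_i},\qquad i=1,2.$$
On segment $t$, choose the index $i$ that attains $\sigma_t$. The right-hand side then equals $\sigma_t/(1+\tau\sigma_t)$, whose integral is $h_t$. Consequently,
$$D\gamma\ge\frac1T\sum_{t=0}^{T-1}h_t. \tag{16}$$

*Combining the bounds.* The function $\psi$ is decreasing on $(0,\infty)$. It is also convex, because $\psi(2y)=y\coth y-y$ and
$$(y\coth y)''=\frac{2(y\coth y-1)}{\sinh^2y}\ge0.$$
Jensen's inequality, (15), and (16) give
$$\gamma\ge\bar r\,\psi(D\gamma)=\frac{\bar rD\gamma}{e^{D\gamma}-1}.$$
Hence $e^{D\gamma}\ge1+D\bar r$, which is the assertion. ∎

If the costs are convex, a convex combination of feasible matrices $K(u)$ is again feasible. For general costs this is almost true, by the Shapley–Folkman argument [17].

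**Lemma 4.5.** *Every convex combination $\bar K$ of matrices $K(u)$ with $u\in\mathcal U$ satisfies $\rho(\bar K)\ge r/\bigl(1+5/(\nu^3n)\bigr)$.*

*Proof.* Write $\bar K=\sum_t\mu_tK(u_t)$. Let $K^{i,t}$ and $C^{i,t}$ be the contributions of node $i$ to $K(u_t)$ and $C(u_t)$. Consider the arrays $y_{it}\ge0$ satisfying
$$\sum_ty_{it}=1\ \text{ for all }i,\qquad\sum_{i,t}y_{it}K^{i,t}=\bar K,\qquad\sum_{i,t}y_{it}C^{i,t}=\sum_t\mu_tC(u_t).$$
They form a polytope containing $y_{it}=\mu_t$. There are $n+5$ equations, so a vertex has at most $n+5$ nonzero entries. At a vertex, at most five nodes thus have more than one nonzero entry.

Give each node $i$ its parameters from the $u_t$ that minimizes $C^{i,t}$ among those with $y_{it}>0$. The resulting allocation $u$ is feasible. The entries of each $K^{i,t}$ lie in $[0,\beta\bar m]$, so (4) gives
$$K(u)\le\bar K+5\beta\bar m\mathbf 1\mathbf 1^\top\le\Bigl(1+\frac5{\nu^3n}\Bigr)\bar K.$$
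Taking spectral radii proves the claim. ∎

*Proof of Theorem 4.1.* Let $\bar a=\sqrt{\min_ia_i\,\max_ia_i}$ and $S=\operatorname{diag}(1,\bar a)$. By (2),
$$SK(u)S^{-1}=\beta\bar m\sum_{i=1}^n\begin{bmatrix}\chi_ia_i\\ \bar a\pi_i\end{bmatrix}\begin{bmatrix}1&a_i/\bar a\end{bmatrix}. \tag{17}$$
Since $\omega\le a_i/\bar a\le1/\omega$, each row $(1,a_i/\bar a)$ is a nonnegative combination of the rows of $G$. Hence (17) has the form $NG$ with $N\ge0$.

Theorem 4.3 and Lemma 4.5 now give $\lambda\ge\Theta_D\bigl(r/(1+5/(\nu^3n))\bigr)$. This implies (11), because $\Theta_D$ is $1$-Lipschitz and $r\le4m$. The bound on $\alpha_{\rm sch}$ follows from Theorem 3.4(a).

Finally, $0\le\alpha_{\rm st}-s\le r$ and $\Theta_2(\alpha_{\rm st}-s)\le\alpha_{\rm st}\le1$. Therefore $\min\{1,\Theta_D(r)\}\ge\Theta_2(\alpha_{\rm st}-s)$, which proves (12). ∎

### 4.3. Posynomial costs

In [13], diminishing returns motivate convex costs, and each cost is then assumed to be a posynomial minus a constant. This stronger assumption removes the benefit of scheduling.

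**Theorem 4.6.** *Suppose that $f_i(e^y)$ and $g_i(e^y)$ are convex in $y$ for all $i$, as holds for posynomials minus constants. Then $\lambda=s+r$. Consequently, under Assumption 2.3, $\alpha_{\rm sch}=\alpha_{\rm st}+o(1)$, and Corollary 4.2 holds with $1$ in place of $R_D$.*

The proof rests on a known inequality for entrywise geometric means of matrices (see [9, 14]), whose short derivation we include.

*Proof.* Given $u_0,\ldots,u_{T-1}\in\mathcal U$, let $\tilde u$ be their entrywise geometric mean. It is feasible by the convexity assumption. By Hölder's inequality, $\tilde M=M(\tilde u)$ satisfies
$$\tilde M_{ij}\le\prod_t(M_t)_{ij}^{1/T}. \tag{18}$$
Let $\tilde\rho=\rho(\tilde M)$, with positive Perron vector $\tilde z$. The matrix $P_{ij}=\tilde M_{ij}\tilde z_j/(\tilde\rho\tilde z_i)$ is stochastic. Let $\mu$ be its stationary distribution, and put $H(z)=\sum_i\mu_i\log(z_i/\tilde z_i)$. For positive $z$,
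$$\frac{(M_tz)_i}{\tilde z_i}=\tilde\rho\sum_jP_{ij}\frac{(M_t)_{ij}}{\tilde M_{ij}}\frac{z_j}{\tilde z_j}.$$
Concavity of the logarithm gives
$$H(M_tz)\ge H(z)+\log\tilde\rho+\sum_{i,j}\mu_iP_{ij}\log\frac{(M_t)_{ij}}{\tilde M_{ij}}.$$
Sum this inequality along the trajectory of the Perron vector of $M_{T-1}\cdots M_0$. By (18), we obtain $\rho(M_{T-1}\cdots M_0)\ge\tilde\rho^{\,T}\ge(s+r)^T$. The remaining claims follow from Theorem 3.4. ∎

For the costs of [13], the number $r$ is the minimum of $y$ subject to (1) and $K(u)z\le yz$ with $z>0$. This is a geometric program of the standard Perron–Frobenius type [5]. Thus the approach of [13], applied to the matrix (2), is asymptotically optimal among all schedules.

## 5. Extremal examples

In this section, we show that Theorem 4.6 does not extend to convex costs, and that linear costs already approach the bounds of Section 4.1. We then show that some limit on feedback is needed.

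### 5.1. Accuracy of the lower bound

**Theorem 5.1.** *Fix $\beta$, $\delta$, numbers $r_0,\varepsilon>0$, and an integer $k\ge1$. Let $\omega=k^{-1/2}$ and $D=2/(1+\omega)$, and let $\lambda_k$ be the positive solution of*
$$\lambda_k^2=s^2+Dr_0(s+\omega\lambda_k). \tag{19}$$
*There exist $m$, $\nu$, and $c_1$ with the following property. For every large multiple $n$ of $k+1$, there is an instance satisfying Assumption 2.3, with decreasing linear costs and $\max_ia_i/\min_ia_i=k$, such that $r_0\le r\le r_0+\varepsilon$ and a schedule of period two achieves*
$$E|x(t)|\le c_1n(\lambda_k+\varepsilon)^t\quad\text{for all }t\text{ and }x(0). \tag{20}$$

*Proof.* Put $d=Dr_0$. Choose $m$ and $a_{\rm H}\in(0,1]$ with $\beta ma_{\rm H}=(k+1)d$. Take $n/(k+1)$ *high* nodes of activity $a_{\rm H}$ and $nk/(k+1)$ *low* nodes of activity $a_{\rm H}/k$. Each class has total activity $A=na_{\rm H}/(k+1)$, and $\beta\bar mA=dn/(n-1)$.

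Let all $\chi_i$ and $\pi_i$ range over $[\nu,1]$, where $\nu\le2a_{\rm H}/(k+1)$ will be chosen small. Set
$$f_i(\chi_i)=a_i(1-\chi_i),\qquad g_i(\pi_i)=a_i(1-\pi_i),\qquad\bar C=3A.$$
The budget constraint is then equivalent to $\operatorname{tr}K(u)\ge\beta\bar mA$.

By (2), every $K=K(u)$ satisfies $K_{12}K_{21}\ge\omega^2K_{11}K_{22}$. For feasible $u$, it follows that
$$\rho(K)=\frac{\operatorname{tr}K+\sqrt{(K_{11}-K_{22})^2+4K_{12}K_{21}}}2\ge\frac{1+\omega}2\operatorname{tr}K\ge r_0.$$
Thus $r\ge r_0$.

Let $u'$ have $\chi_i=1$ on the low nodes and all other parameters equal to $\nu$. Let $u''$ have $\pi_i=1$ on the high nodes and all other parameters equal to $\nu$. Both allocations are feasible. By (17), as $\nu\to0$ and $n\to\infty$,
$$SK(u')S^{-1}\to K'=d\begin{bmatrix}1&\omega\\0&0\end{bmatrix},\qquad SK(u'')S^{-1}\to K''=d\begin{bmatrix}0&0\\ \omega&1\end{bmatrix}.$$
The allocation $(u'+u'')/2$ is feasible, and $\rho((K'+K'')/2)=r_0$. Hence $r\le r_0+\varepsilon$ for small $\nu$ and large $n$.

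For the schedule that alternates between $u'$ and $u''$, we compute
$$(sI+K'')(sI+K')=\begin{bmatrix}0&s\\s+d&d\omega\end{bmatrix}^2.$$
By (19), this matrix has spectral radius $\lambda_k^2$. We can therefore fix a small $\nu$ and a large size $n_1$ at which $\rho(M(u'')M(u'))<(\lambda_k+\varepsilon)^2$. The matrices $K(u')$ and $K(u'')$ depend on $n$ only through the factor $n/(n-1)$, so they decrease with $n$. Proposition 3.2 now gives (20), with one constant $c_1$ for all $n\ge n_1$. ∎

The example can be understood as follows. For large $k$, there are two almost separate routes of infection: infected low nodes contact other low nodes, and susceptible high nodes contact infected high nodes. Keeping both routes half open multiplies the infection on each by $(s+r)^2$ in two steps. Opening them in turn multiplies it by $s(s+2r)$. Alternation removes the term $r^2$, which counts two transmissions in consecutive steps. Theorem 4.1 shows that, asymptotically, no schedule on any instance can save more.

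**Corollary 5.2.** *Fix $\beta$ and $\delta$. In each of the following statements, suitable $m$ and $\nu$ are fixed first, and the instances have linear costs and arbitrarily large $n$.*

*(a) For every $\alpha_0\in(s,1]$ and $\varepsilon>0$, there are instances with $|\alpha_{\rm st}-\alpha_0|\le\varepsilon$ and $\alpha_{\rm sch}\le\sqrt{s(2\alpha_0-s)}+\varepsilon$.*

*(b) For every $R_*$ with $1<R_*<(2-\delta)/(2-2\delta)$, there are $c>0$ and instances with $R\ge R_*$ in which the epidemic is $c$-persistent under every static schedule, while a schedule of period two has mean extinction time $O(\log n)$.*

*Proof.* By (19), $\lambda_k\to\sqrt{s^2+2sr_0}$ as $k\to\infty$. For (a), take $r_0=\alpha_0-s$ and a large $k$, and apply Theorems 5.1 and 3.4(a).

For (b), take $r_0=\delta R_*$, so that $s^2+2sr_0<1$. Choose $k$ and $\varepsilon$ with $\lambda_k+\varepsilon<1$. Summing $\Pr(x(t)\ne0)\le\min\{1,E|x(t)|\}$ over $t$ and using (20) bounds the mean extinction time. On the other hand, every feasible $u$ has $\rho(M(u))\ge s+r_0>1$. Theorem 3.4(b), applied with $\mathcal U=\{u\}$, gives persistence. ∎

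The dependence of Theorem 4.1 on the activity ratio is also correct to leading order. For fixed $k$ and $r_0\to0$, both $\lambda_k$ and $\Theta_D(r_0)$ equal
$$s+r_0-\frac{D-1}{2s}r_0^2+O(r_0^3).$$
The two are close for moderate parameters as well. For $\delta=1/2$ and $k=9$, we have $\lambda_k<1$ exactly when $r_0/\delta<1.2$, whereas $R_D\approx1.219$.

### 5.2. Full observation

**Proposition 5.3.** *For all $\beta$, $\delta$, and $R_*$, there exist $m$, $\nu$, and instances of every large size $n$ with $R\ge R_*$ in which an $n$-bit policy has mean extinction time $O(\log n)$.*

*Proof.* Fix $\phi\in(1/(1+\delta),1)$. Let $a_i=1$ and $\nu=\delta/(8m)$, and let all $\chi_i$ and $\pi_i$ range over $[\nu,1]$. Take the costs $1-\chi_i$ and $1-\pi_i$ and the budget $2\phi n$. Every $K(u)$ has rank one, so $\rho(K(u))=\operatorname{tr}K(u)\ge2\beta m(1-\phi)$. Thus $R\ge R_*$ for large $m$.

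The observer reports $x(t)$. If $|x(t)|\le\phi n$, the planner sets $\chi_i=\pi_i=\nu$ on the infected nodes. All other parameters are set to $1$.

From a state with $|x|>\phi n$, the recoveries bring the count to at most $\phi n$ in one step with probability $1-o(1)$, because $\delta\phi>1-\phi$. From a state with $|x|\le\phi n$, inequality (6) gives an expected next count of at most $(s+4m\nu)|x|=(1-\delta/2)|x|$.

Starting from a state of the second kind, $(1-\delta/2)^{-t}|x(t)|$ is therefore a supermartingale until the count exceeds $\phi n$. The count ever does so with probability at most $1-\delta/2$. The epidemic survives $t$ steps without doing so with probability at most $n(1-\delta/2)^t$. Hence, for large $n$, extinction occurs from any state within $O(\log n)$ steps with probability at least $\delta/4$. The Markov property completes the proof. ∎

## 6. Conclusion

We have determined the largest gain that rescheduling a per-step budget can bring in the sparse activity-driven A-SIS model under Assumption 2.3. As $n\to\infty$, the optimal growth factor can fall from $s+r$ toward $\sqrt{s^2+2sr}$, but not below it. Accordingly, the tolerable static reproduction number can rise from $1$ toward $(2-\delta)/(2-2\delta)$, but not beyond it, even with a small linear amount of feedback. Linear costs approach these limits, whereas posynomial costs allow no asymptotic gain.

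For a fixed activity ratio $k>1$, we have located the extremal growth factor only between $\Theta_D(r_0)$ and $\lambda_k$, and its exact value remains open. We have not treated budgets that can be saved over time, or networks in which $m$ grows with $n$.

## Appendix A. Proof of (9)

Fix $x(t)=x$ and the allocation. Let $\mathcal I$ be the set of infected nodes, and put $\xi=\epsilon sw_-/(20m^2w_+)$.

If $|x|>\xi n$, we count only the nodes that fail to recover. The left-hand side of (9) is then at most $(1-s+se^{-w_-})^{\xi n}$, and we define $\eta>0$ by equating this quantity with $e^{-\eta n}$.

Suppose now that $|x|\le\xi n$. We have
$$w^\top F_tx=s\sum_{j\in\mathcal I}w_j+\beta\bar m\sum_{j\in\mathcal I}\chi_ja_j\sum_{i=1}^nw_i+\beta\bar m\sum_{j\in\mathcal I}\pi_j\sum_{i=1}^na_iw_i. \tag{21}$$
Give every pair of nodes an independent transmission coin with success probability $\beta$. We reveal the randomness of the step in three stages and record a sequence of rewards. We also maintain a set $Z$ of marked nodes, initially equal to $\mathcal I$. It will always satisfy $|Z|\le(m+1)|x|\le2m|x|$. Recall that $\bar m\le2m/n$.

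*Stage 1.* For each $j\in\mathcal I$, reveal whether $j$ recovers. The reward is $w_j$ if it does not, and zero otherwise. The means of these rewards sum to the first term of (21).

*Stage 2.* For each $j\in\mathcal I$ in turn, reveal its activation, the nodes it selects, and its coins with the selected nodes outside $Z$. The reward is the total weight of the selected nodes outside $Z$ whose coins succeed. Then add all selected nodes to $Z$.

The conditional mean of this reward is $\beta\bar m\chi_ja_j\sum_{i\notin Z}w_i$, with $Z$ taken before the update. The sum of these means falls short of the second term of (21) by at most
$$|x|\cdot\bar m\cdot2m|x|w_+\le4m^2w_+|x|^2/n.$$

*Stage 3.* The set $Z$ is now fixed. A node $i\notin Z$ is susceptible and was selected by no infected node, so none of its coins has been revealed. For each such $i$, reveal its activation, its selections, the responses to them, and its coins. The reward is $w_i$ if $i$ becomes infected, and zero otherwise.

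An active node selects two given other nodes with probability at most $\bar m^2$. By Bonferroni's inequality, node $i$ becomes infected with conditional probability at least
$$\beta\bar ma_i\sum_{j\in\mathcal I}\pi_j-\tfrac12\bar m^2|x|^2.$$
The sum of the conditional means therefore falls short of the third term of (21) by at most
$$\bar m|x|\cdot2m|x|w_++\tfrac12nw_+\bar m^2|x|^2\le6m^2w_+|x|^2/n.$$

Let $Y_1,Y_2,\ldots$ be the rewards, padded with zeros to a fixed length. Let $\mu_k$ be the mean of $Y_k$ conditional on everything revealed before it. A node is rewarded at most once, and only if it is infected at time $t+1$. Hence $\sum_kY_k\le w^\top x(t+1)$. Since $|x|\le\xi n$ and $w^\top F_tx\ge sw_-|x|$, every outcome satisfies
$$\sum_k\mu_k\ge w^\top F_tx-\frac{10m^2w_+|x|^2}n\ge\Bigl(1-\frac\epsilon2\Bigr)w^\top F_tx.$$

Moreover, $0\le Y_k\le mw_+\le\epsilon$, so $e^{-Y_k}\le1-(1-\epsilon/2)Y_k$. The conditional mean of $e^{-Y_k}$ is thus at most $e^{-(1-\epsilon/2)\mu_k}$. Successive conditioning gives
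$$E\exp\Bigl(-\sum_kY_k+\Bigl(1-\frac\epsilon2\Bigr)\sum_k\mu_k\Bigr)\le1.$$
Combining these inequalities with $(1-\epsilon/2)^2\ge1-\epsilon$, we obtain $E\,e^{-w^\top x(t+1)}\le e^{-(1-\epsilon)w^\top F_tx}$. This proves (9). ∎
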